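\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Strong convergence of Bregman-SKM]{Noise-Induced Strong Convergence of Stochastic Krasnosel'ski\u{\i}--Mann Iterations with Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
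We prove that the Bregman stochastic Krasnosel'ski\u{\i}--Mann iteration can converge almost surely \emph{in norm} in infinite dimensions, with no anchoring term and no compactness assumption on the nonexpansive map. The curvature of the distance-generating function turns centred noise into a drift that selects a fixed point. In Hilbert space, for an explicit class of such functions and vanishing noise whose normalized covariances converge, norm convergence holds if $\sum\alpha_n\sigma_n^2=\infty$. Here $\alpha_n$ are the step-sizes and $\sigma_n^2$ the variances. If the series is finite, the iterates converge weakly and may fail to converge strongly. Adaptive geometries extend the result to noise of constant variance and, under further conditions, to uniformly smooth Banach spaces. We also show that the convergence theorem originally stated for this iteration is false without additional hypotheses.
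\end{abstract}
\maketitle

\section{Introduction}

When a nonexpansive map $T$ is evaluated with martingale-difference errors $U_n$, its fixed points are commonly sought by the stochastic Krasnosel'ski\u{\i}--Mann (SKM) scheme
\begin{equation}\label{eq:skm}
\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n(T\zeta_n+U_n).
\end{equation}
Bravo and Cominetti \cite{BC} proved almost-sure convergence in finite-dimensional normed spaces; see \cite{NM} for other moment conditions in the Euclidean case. In Hilbert space, almost-sure \emph{weak} convergence was obtained by Combettes and Pesquet \cite{CP} for summable errors, and by Cortild, Cartis and Peypouquet \cite{CCP} without a uniform variance bound. Strong convergence fails even without noise \cite{GL}. The Bregman framework of \cite{Z} obtains it from extra assumptions, such as demiregularity or the existence of a strong cluster point.

Hashemi Sababe and Lotfali Ghasab \cite{HL} introduced the Bregman-SKM iteration
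\begin{equation}\label{eq:bskm}
\zeta_{n+1}=\nabla\vartheta^*\bigl((1-\alpha_n)\nabla\vartheta(\zeta_n)+\alpha_n\nabla\vartheta(T\zeta_n+U_n)\bigr).
\end{equation}
Their main result \cite[Theorem~3.3]{HL} asserts almost-sure convergence to a fixed point for every uniformly convex Legendre function (or \emph{kernel}) $\vartheta$ on a reflexive space, whenever $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. This statement cannot be strengthened literally, because it is false. Noise of constant variance can displace the limit for every non-quadratic kernel, and the iterates can diverge with no noise at all (Section~\ref{sec:sharp}).

We show that, under suitable hypotheses, the unmodified iteration \eqref{eq:bskm} achieves the norm convergence that \eqref{eq:skm} cannot. There are three contributions.
\begin{enumerate}
\item In Hilbert space, for a class of kernels that includes $\frac12|x|^2+(1+|x|^2)^{3/4}$, slowly vanishing noise forces almost-sure strong convergence, and we identify the limit (Theorem~\ref{thm:main}). The initial point is arbitrary, and the steps need not be square-summable. The kernel must be scaled to an upper bound on the norm of some fixed point.
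\item The threshold $\sum\alpha_n\sigma_n^2=\infty$ is exact, and the conclusion is false for the quadratic kernel (Theorem~\ref{thm:sharp}).
\item With slowly flattening kernels, strong convergence holds for every nonexpansive map with a fixed point, under i.i.d.\ noise with a third moment and Robbins--Monro steps (Theorem~\ref{thm:adaptive}). For maps with bounded range and bounded noise satisfying a covariance condition, it holds in every separable uniformly smooth Banach space, for steps of order $n^{-a}$ with any $a\in(0,1]$ (Theorem~\ref{thm:banach}).
\end{enumerate}

Several ingredients have antecedents. Strong convergence through an explicit anchor or viscosity term is classical \cite{Hal,Mou,Xu}, and our last step follows that theory. Here no such term is added: it is produced by the Jensen gap $\E\nabla\vartheta(y+U)-\nabla\vartheta(y)$. That gap was treated as an error to be removed in \cite{SFT}. Noise-induced drift along a set of equilibria is known for finite-dimensional stochastic equations and stochastic gradient descent \cite{Kat,BGVV,LWA}. To our knowledge it has not been used to obtain norm convergence of a fixed-point iteration.

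Section~\ref{sec:prelim} introduces the kernels, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:sharp} gives a residual bound and the counterexamples. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $(\Hs,|\cdot|)$ be a real separable Hilbert space. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the kernel and may change from line to line. The Bregman distance is $D_\vartheta(x,y)=\vartheta(x)-\vartheta(y)-\ip{\nabla\vartheta(y)}{x-y}$.

\begin{Definition}[Centripetal kernel]
Let $\vartheta=\frac12|\cdot|^2+w$, where $w$ is convex and of class $C^4$. Put
\[
g=\nabla\vartheta,\qquad H=\nabla^2\vartheta,\qquad \Gamma(x,v)=H(x)^{-1}D^2g(x)[v,v].
\]
We call $\vartheta$ \emph{centripetal} if there are $q\in(1,2)$ and $c_0,C_0>0$ such that, with $\omega(x)=(1+|x|)^{q-4}$, for all $x,v\in\Hs$,
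\begin{itemize}
\item[(K1)] $\|D^jw(x)\|\le C_0(1+|x|)^{q-j}$ for $1\le j\le4$;
\item[(K2)] $\ip{\Gamma(x,v)}{x}\le-c_0\,\omega(x)|x|^2|v|^2$.
\end{itemize}
\end{Definition}

With $M=1+C_0$ we have $I\le H\le MI$. Thus $\vartheta$ is Legendre and uniformly convex, and $g$ is a $C^3$ diffeomorphism with inverse $\nabla\vartheta^*$. Moreover,
\[
|x-y|\le|g(x)-g(y)|\le M|x-y|,\qquad \tfrac12|x-y|^2\le D_\vartheta(x,y)\le\tfrac M2|x-y|^2 .
\]

\begin{example}[Radial kernels]\label{ex:radial}
For $q\in(1,2)$, the convex function $w(x)=(1+|x|^2)^{q/2}$ satisfies (K1). With $s=1+|x|^2$,
\[
D^3w(x)[x,v,v]=-q(2-q)s^{q/2-2}\Bigl(|x|^2|v|^2+\bigl(2+(q-4)\tfrac{|x|^2}{s}\bigr)\ip xv^2\Bigr).
\]
The large bracket is at least $(q-1)|x|^2|v|^2$. Also $H(x)^{-1}x$ is $x$ times a scalar in $[1/M,1]$. Since $\ip{\Gamma(x,v)}x=D^3w(x)[H(x)^{-1}x,v,v]$, condition (K2) holds.
\end{example}

Part (d) of the next lemma reconciles Bregman averaging with nonexpansiveness in norm. It is related to Polyak's principle that smooth nonlinear images of small balls are convex \cite{Pol}.

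\begin{Lemma}[Geometry of the Kernel]\label{lem:geo}
For a centripetal kernel there is $\rho\in(0,1]$ such that:
\begin{itemize}
\item[(a)] $D^2g(0)=0$, $|\Gamma(x,v)|\le C\omega(x)|x||v|^2$, and $\Gamma(\cdot,v)$ is $C|v|^2$-Lipschitz.
\item[(b)] $\ip{\Gamma(x,v)-\Gamma(y,v)}{x-y}\le-\frac{c_0}2|x-y|^2|v|^2$ if $|x|,|y|\le\rho$.
\item[(c)] $\bigl|H(x)^{-1}(g(x+v)-g(x))-v-\frac12\Gamma(x,v)\bigr|\le C\omega(x)|v|^2\min\{|v|,1+|x|\}$.
\item[(d)] If $|u|\le\rho$, the function $V_u(\xi)=\frac12|g^{-1}(\xi)-u|^2$ satisfies, on all of $\Hs$,
\[
\nabla V_u(g(x))=H(x)^{-1}(x-u),\qquad (2M^2)^{-1}I\le\nabla^2V_u\le CI.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Replace $x$ by $tx$ in (K2), divide by $t$, and let $t\to0$ from both sides. This gives $\Gamma(0,v)=0$, so $D^2g(0)=0$. Hence $\|D^2g(x)\|\le C_0\min\{|x|,(1+|x|)^{q-3}\}$, which is the required bound. The Lipschitz estimate follows from (K1) and $H\ge I$.

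(b) Dividing by $t^2$ instead gives
\begin{equation}\label{eq:origin}
\ip{D_x\Gamma(0,v)z}{z}\le-c_0|z|^2|v|^2 .
\end{equation}
The derivative $D_x\Gamma(x,v)$ is continuous at $x=0$, uniformly in $|v|\le1$. So (b) holds for small $\rho$.

(c) If $|v|\le(1+|x|)/2$, use Taylor's formula and the bound $\|D^4w\|\le C\omega(x)$ on $[x,x+v]$. Otherwise, (K1) bounds each of $\nabla w(x+v)$, $\nabla w(x)$, $\nabla^2w(x)v$ and $D^2g(x)[v,v]$ by $C(1+|x|)^{q-3}|v|^2$.

(d) The chain rule gives the gradient, together with
\[
\nabla^2V_u(g(x))[H(x)v,H(x)v]=|v|^2-\ip{\Gamma(x,v)}{x-u}.
\]
By (a) this is at most $C|v|^2$. By (K2) and (a) it is at least $(1-C\rho)|v|^2$. Decrease $\rho$ so that $C\rho\le\frac12$.
\end{proof}

For a nonexpansive $T\colon\Hs\to\Hs$, the set $\Fix T$ is closed and convex. Also $I-T$ is \emph{demiclosed}: if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in\Fix T$ \cite{BaC}.

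Fix a filtration $(\F_n)$ and write $\E_n=\E[\,\cdot\mid\F_n]$. A series of $\Hs$-valued martingale differences converges a.s.\ if its conditional second moments are a.s.\ summable. We also use the following result.

\begin{Lemma}[Robbins--Siegmund \cite{RS}]\label{lem:rs}
Let $a_n,b_n,c_n$ be finite, nonnegative and adapted. If $\E_na_{n+1}+b_n\le a_n+c_n$ and $\sum c_n<\infty$ a.s., then a.s.\ $a_n$ converges and $\sum b_n<\infty$.
\end{Lemma}

\section{Bregman-SKM and Almost-Sure Strong Convergence}\label{sec:conv}

The lemmas of this section allow the scale of the kernel to vary, for later use in Section~\ref{sec:ext}.

\begin{Definition}[Bregman-SKM with scales]
Given deterministic $L_n\ge1$, put $\vartheta_n(x)=L_n^2\vartheta(x/L_n)$, $g_n=\nabla\vartheta_n$ and $H_n=\nabla^2\vartheta_n$. Starting from a deterministic $\zeta_0$, set
\begin{equation}\label{eq:iter}
g_n(\zeta_{n+1})=(1-\alpha_n)g_n(\zeta_n)+\alpha_ng_n(T\zeta_n+U_n).
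\end{equation}
For $L_n\equiv1$ this is \eqref{eq:bskm}.
\end{Definition}

Our standing assumptions are:
\begin{itemize}
\item[(A1)] $T\colon\Hs\to\Hs$ is nonexpansive and $\Fix T\ne\emptyset$.
\item[(A2)] $\vartheta$ is centripetal.
\item[(A3)] The steps $\alpha_n\in(0,1)$ are deterministic, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.
\item[(A4)] $U_n$ is $\F_{n+1}$-measurable and $\E_nU_n=0$. The variances $\sigma_n^2=\E_n|U_n|^2$ satisfy $\sum\alpha_n^2\sigma_n^2<\infty$ a.s.
\end{itemize}

Write $y_n=T\zeta_n$ and $r_n=|\zeta_n-y_n|$. Let $\bar\zeta_n$ be the point that \eqref{eq:iter} would produce with $U_n=0$. Define
\[
N_n=g_n(y_n+U_n)-g_n(y_n),\quad B_n=H_n(y_n)^{-1}\E_nN_n,\quad W_n=H_n(\bar\zeta_n)^{-1}(N_n-\E_nN_n).
\]
Then $|B_n|\le M\sigma_n$, $\E_nW_n=0$ and $\E_n|W_n|^2\le M^2\sigma_n^2$.

\begin{Lemma}[One-Step Inequality]\label{lem:step}
There are $c_1,C_1>0$ with the following property. Let $u\in\Fix T$ with $|u|\le\rho L_n$, and let $\delta\ge0$. Put
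\[
\Delta_n(u)=c_1(1-\alpha_n)r_n^2-\ip{B_n}{y_n-u}-C_1|B_n|^2,\qquad \kappa_n=\Bigl(1-\frac{\delta}{|\bar\zeta_n-u|}\Bigr)_+,
\]
with $\kappa_n=1$ when $\delta=0$. Then $|\bar\zeta_n-u|\le|\zeta_n-u|$, and
\begin{equation}\label{eq:step}
\begin{aligned}
\tfrac12(|\zeta_{n+1}-u|-\delta)_+^2\le{}&\tfrac12(|\zeta_n-u|-\delta)_+^2-\alpha_n\kappa_n\Delta_n(u)\\
&+\alpha_n\kappa_n\ip{\bar\zeta_n-u}{W_n}+C\alpha_n^2|U_n|^2 .
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
Dividing all vectors and $\delta$ by $L_n$ reduces the claim to $L_n=1$. Drop the index $n$, and put $V=V_u$, $\xi=g(\zeta)$ and $\bar\xi=g(\bar\zeta)=(1-\alpha)\xi+\alpha g(y)$. Nonexpansiveness gives $V(g(y))\le V(\xi)$. By Lemma~\ref{lem:geo}(d),
\begin{equation}\label{eq:fejer}
V(\bar\xi)\le V(\xi)-2c_1\alpha(1-\alpha)r^2,\qquad c_1=(8M^2)^{-1}.
\end{equation}
This proves the first assertion.

The function $\Phi(t)=\frac12(\sqrt{2t}-\delta)_+^2$ is convex and $C^1$, with $0\le\Phi'\le1$ and $\Phi''(t)\le1/(2t)$ wherever $\Phi''$ exists. Since $|\nabla V|^2\le2V$, the gradient of $\Phi\circ V$ is $C$-Lipschitz, uniformly in $\delta$. Also $\Phi'(V(\bar\xi))=\kappa$ and $|N|\le M|U|$. Therefore
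\begin{align*}
\Phi(V(\bar\xi+\alpha N))&\le\Phi(V(\bar\xi))+\alpha\kappa\ip{\nabla V(\bar\xi)}N+C\alpha^2|U|^2,\\
\Phi(V(\bar\xi))&\le\Phi(V(\xi))-\kappa\bigl(V(\xi)-V(\bar\xi)\bigr).
\end{align*}
Next, $|\bar\xi-g(y)|\le M(1-\alpha)r$ and $|\E_nN|\le M|B|$, so
\[
\ip{\nabla V(\bar\xi)}N\le\ip{\bar\zeta-u}W+\ip{y-u}B+C(1-\alpha)r|B|.
\]
The last term is at most $c_1(1-\alpha)r^2+C_1|B|^2$. Combine these estimates with \eqref{eq:fejer}.
\end{proof}

We next expand the bias $B_n$. When $\sigma_n>0$, put
\[
\varepsilon_n=\frac{\sigma_n^2}{L_n^2},\qquad
\lambda_n=\frac{\E_n[|U_n|^2\min\{|U_n|,L_n\}]}{\sigma_n^2},\qquad
F_n(y)=-\frac{L_n}{2\sigma_n^2}\,\E_n\Gamma\Bigl(\frac y{L_n},U_n\Bigr),
\]
and $\omega_n=\omega(y_n/L_n)$. Apply (K2) and Lemma~\ref{lem:geo}(a),(c) with $x=y_n/L_n$ and $v=U_n/L_n$, and use $\E_nU_n=0$. This gives
\begin{equation}\label{eq:bias}
\begin{gathered}
B_n=-\varepsilon_n\bigl(F_n(y_n)+G_n\bigr),\qquad |G_n|\le C\omega_n\lambda_n(1+|y_n|/L_n),\\
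\ip{F_n(y_n)}{y_n}\ge\tfrac{c_0}2\omega_n|y_n|^2,\qquad |F_n(y_n)|\le C\omega_n|y_n| .
\end{gathered}
\end{equation}

\begin{Lemma}[Confinement]\label{lem:conf}
There is $K\ge1$, depending only on $\vartheta$, with the following property. Assume \textup{(A1)--(A4)}. Let $d>0$, and let $u_0\in\Fix T$ satisfy $|u_0|\le\min\{d,\rho L_n\}$ for large $n$. Suppose that a.s.
\[
\sigma_n>0,\quad\varepsilon_n\to0,\quad\sum\alpha_n\varepsilon_n=\infty,\quad\lambda_n/L_n\to0,\quad\limsup\lambda_n<d.
\]
Then, outside a single null set, $\limsup\max\{|\zeta_n|,|y_n|\}\le Kd$, and
\begin{equation}\label{eq:path}
\tfrac12|\zeta_m-u|^2\le\tfrac12|\zeta_n-u|^2-\sum_{k=n}^{m-1}\alpha_k\Delta_k(u)+o(1)
\end{equation}
for every $u\in\Fix T$ with $|u|\le\rho L_k$ for large $k$. Here $o(1)\to0$ as $n\to\infty$, uniformly in $m\ge n$.
\end{Lemma}

\begin{proof}
If $|y_n|\ge K_1d$ with $K_1\ge1$, then \eqref{eq:bias} gives, for large $n$,
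\[
\Delta_n(u_0)\ge\varepsilon_n\omega_n|y_n|^2\bigl(\tfrac{c_0}2-C/K_1-o(1)\bigr).
\]
Fix $K_1$ with $C/K_1\le c_0/4$, and put $\delta=(K_1+2)d$. If instead $|y_n|<K_1d$ and $|\zeta_n-u_0|>\delta$, then $r_n>d$ and $|B_n|\le C\varepsilon_nd$. In that case $\Delta_n(u_0)\ge(c_1-o(1))d^2$. Since $\kappa_n>0$ implies $|\zeta_n-u_0|>\delta$, the two cases give
\[
\kappa_n\Delta_n(u_0)\ge c\,\kappa_n\varepsilon_n\omega_nd^2\qquad\text{for all large $n$, a.s.}
\]

Take conditional expectations in \eqref{eq:step} and apply Lemma~\ref{lem:rs}, placing the negative part of $\alpha_n\kappa_n\Delta_n(u_0)$ in $c_n$. That part is nonzero only finitely often. Thus $(|\zeta_n-u_0|-\delta)_+$ converges, and $\sum\alpha_n\kappa_n\varepsilon_n\omega_n<\infty$. In particular $(\zeta_n)$ is bounded, $\inf\omega_n>0$, and $|\bar\zeta_n-\zeta_n|\le M\alpha_nr_n\to0$.

If the limit were positive, $\kappa_n$ would have a positive limit, contradicting $\sum\alpha_n\varepsilon_n=\infty$. Hence $\limsup|\zeta_n-u_0|\le\delta$. As $|y_n-u_0|\le|\zeta_n-u_0|$, we may take $K=K_1+3$.

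By boundedness and (A4), the three series $\sum\alpha_nW_n$, $\sum\alpha_n\ip{\bar\zeta_n}{W_n}$ and $\sum\alpha_n^2|U_n|^2$ converge a.s. They do not involve $u$. Summing \eqref{eq:step} with $\delta=0$ proves \eqref{eq:path}.
\end{proof}

\begin{Lemma}[Selection]\label{lem:sel}
Fix a path on which the hypotheses and conclusions of Lemma~\ref{lem:conf} hold, and let $u$ be as in \eqref{eq:path}. Suppose that, for some $c_2>0$ and $f\in\Hs$,
\[
\Delta_n(u)\ge c_2r_n^2+\varepsilon_n\bigl(c_2|\zeta_n-u|^2+\ip f{\zeta_n-u}-o(1)\bigr).
\]
Suppose also that $\ip f{z-u}\ge0$ for every weak cluster point $z$ of $(\zeta_n)$ lying in $\Fix T$. Then $\zeta_n\to u$ in norm.
\end{Lemma}

\begin{proof}
Along any subsequence on which $c_2r_n^2/\varepsilon_n+\ip f{\zeta_n-u}$ is bounded above, $r_n\to0$. By demiclosedness, the lower limit of this expression is therefore nonnegative. Hence
\[
\Delta_n(u)\ge\varepsilon_n\bigl(c_2|\zeta_n-u|^2-o(1)\bigr).
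\]
Fix $\delta>0$. For large $n$ with $|\zeta_n-u|\ge\delta$, we get $\Delta_n(u)\ge c_2\varepsilon_n\delta^2/2$. By \eqref{eq:path} and $\sum\alpha_n\varepsilon_n=\infty$, infinitely many $n$ satisfy $|\zeta_n-u|<\delta$. Applying \eqref{eq:path} from the last such $n\le m$ gives $\limsup_m|\zeta_m-u|\le\delta$.
\end{proof}

Let $\Sigma_n=\sigma_n^{-2}\E_n[U_n\otimes U_n]$ be the normalized covariance, a positive operator of trace one. For any such operator $\Sigma$, define
\[
F_\Sigma(y)=-\tfrac12H(y)^{-1}\nabla_y\tr\bigl(\Sigma H(y)\bigr).
\]
This is Lipschitz in $\Sigma$ for the trace norm, and $F_n=F_{\Sigma_n}$ when $L_n=1$. Finally, put
\[
R=\rho/(2K),\qquad Z=\{u\in\Fix T:|u|\le\rho\}.
\]

\begin{Theorem}[Almost-Sure Strong Convergence]\label{thm:main}
Assume \textup{(A1)--(A4)}, and suppose that $T$ has a fixed point of norm at most $R$. Let $(\zeta_n)$ be generated by \eqref{eq:bskm} from any $\zeta_0$.
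\begin{itemize}
\item[(i)] If $\sum\alpha_n\sigma_n^2<\infty$ a.s., then a.s.\ $\zeta_n$ converges weakly to a fixed point.
\item[(ii)] Suppose that a.s.\ $\sigma_n>0$, the sequence $(\Sigma_n)$ is relatively compact in trace norm, and
\begin{equation}\label{eq:noise}
\sum\alpha_n\sigma_n^2=\infty,\qquad \E_n\bigl[|U_n|^2\min\{|U_n|,1\}\bigr]=o(\sigma_n^2).
\end{equation}
Then a.s.\ $(\zeta_n)$ is relatively compact in norm, and all its cluster points are fixed points. In particular, it converges strongly if the fixed point is unique.
\item[(iii)] If, in addition to the hypotheses of \textup{(ii)}, $\Sigma_n\to\Sigma$ in trace norm a.s., then
\[
|\zeta_n-\zeta^*|\to0\quad\text{a.s.},
\]
where $\zeta^*$ is the unique point of $Z$ with $\ip{F_\Sigma(\zeta^*)}{z-\zeta^*}\ge0$ for all $z\in Z$.
\end{itemize}
In each case $D_\vartheta(\zeta_n,T\zeta_n)\to0$ a.s.
\end{Theorem}

By rescaling, the theorem holds for the kernel $L^2\vartheta(\cdot/L)$ with $LR$ in place of $R$. Every map satisfying (A1) is therefore covered once $L$ is large enough.

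\begin{proof}
Fix $u_0\in\Fix T$ with $|u_0|\le R$.

\emph{Part (i).} Since $\lambda_n\le1$, \eqref{eq:bias} gives $|B_n|\le C\sigma_n^2(1+|y_n|)^{q-3}$. This also holds when $\sigma_n=0$. Together with $|B_n|\le M\sigma_n$ and \eqref{eq:step}, it yields, for $u\in Z$,
\begin{equation}\label{eq:qf}
\tfrac12\E_n|\zeta_{n+1}-u|^2+c_1\alpha_n(1-\alpha_n)r_n^2\le\tfrac12|\zeta_n-u|^2+C\alpha_n\sigma_n^2 .
\end{equation}
By Lemma~\ref{lem:rs} and separability, a.s.\ $\sum\alpha_nr_n^2<\infty$ and $|\zeta_n-u|$ converges for all $u\in Z$.

The series $\sum\alpha_nN_n$ converges a.s., because $|\E_nN_n|\le C\sigma_n^2$. Summing \eqref{eq:bskm} in the variable $g(\zeta_n)$ gives
\[
|r_m-r_n|\le2|\zeta_m-\zeta_n|\le2M\Bigl(\sup_kr_k\Bigr)\sum_{k=n}^{m-1}\alpha_k+o(1).
\]
If $r_n\ge2\gamma>0$ infinitely often, then $r_k\ge\gamma$ on infinitely many disjoint blocks whose sums of step-sizes are bounded below. This contradicts $\sum\alpha_nr_n^2<\infty$. Thus $r_n\to0$, and all weak cluster points are fixed.

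For $z\in\Fix T$, the point $u_0+t(z-u_0)$ lies in $Z$ for small $t>0$. Hence $\ip{\zeta_n}{z-u_0}$ converges. Two weak cluster points $z,z'$ therefore satisfy $\ip{z-z'}{z-u_0}=\ip{z-z'}{z'-u_0}=0$, so $z=z'$.

\emph{An estimate for (ii) and (iii).} Condition \eqref{eq:noise} says that $\lambda_n\to0$. For $0<t\le1$ we have $\sigma_n^2\le t^2+\lambda_n\sigma_n^2/t$, so $\varepsilon_n=\sigma_n^2\to0$. Lemma~\ref{lem:conf} applies with $d=R$. From now on we fix a path outside the exceptional null sets. Eventually $|\zeta_n|,|y_n|\le\rho$.

For $u\in Z$, \eqref{eq:bias} and Lemma~\ref{lem:geo}(b) give
\[
\Delta_n(u)\ge c_1(1-\alpha_n)r_n^2+\sigma_n^2\bigl(\tfrac{c_0}4|y_n-u|^2+\ip{F_{\Sigma_n}(u)}{y_n-u}-o(1)\bigr).
\]
Replacing $y_n$ by $\zeta_n$ costs at most $C\sigma_n^2r_n\le\frac{c_1}4r_n^2+C\sigma_n^4$. Thus there is $c_2>0$ such that, for large $n$,
\begin{equation}\label{eq:drift}
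\Delta_n(u)\ge c_2r_n^2+\sigma_n^2\bigl(c_2|\zeta_n-u|^2+\ip{F_{\Sigma_n}(u)}{\zeta_n-u}-o(1)\bigr).
\end{equation}

\emph{Part (iii).} By Lemma~\ref{lem:geo}(a),(b), $F_\Sigma$ is Lipschitz and strongly monotone on $Z$. For small $\gamma>0$, the map $u\mapsto P_Z(u-\gamma F_\Sigma(u))$ is then a contraction of $Z$, where $P_Z$ is the metric projection. Its fixed point is the unique solution $\zeta^*$ of the variational inequality. Apply Lemma~\ref{lem:sel} and \eqref{eq:drift} with $u=\zeta^*$ and $f=F_\Sigma(\zeta^*)$.

\emph{Part (ii).} Put $s_n=\sum_{k<n}\alpha_k\sigma_k^2$. Suppose $n_j\le m_j$, $n_j\to\infty$ and $\limsup(s_{m_j}-s_{n_j})\le t$. Then \eqref{eq:path} and \eqref{eq:drift} give, for each $u\in Z$,
\begin{equation}\label{eq:window}
\limsup_j\Bigl(|\zeta_{m_j}-u|^2-|\zeta_{n_j}-u|^2+2c_2\sum_{k=n_j}^{m_j-1}\alpha_kr_k^2\Bigr)\le C_2t,
\end{equation}
where $C_2$ depends only on $\vartheta$.

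Call a sequence $k_j\to\infty$ \emph{good} if $r_{k_j}\to0$, $\zeta_{k_j}$ converges weakly to some $x$, and $\lim|\zeta_{k_j}-x|^2$ exists. Then $x\in Z$, and we call the last limit the \emph{defect}. We need the following fact.
\begin{itemize}
\item[($*$)] Given $m_j\to\infty$, after passing to a subsequence there is a good sequence $n_j\le m_j$ with $s_{m_j}-s_{n_j}\to0$.
\end{itemize}
Indeed, by (A3) and $\sigma_n\to0$, a diagonal choice gives $l_j\to\infty$ with $\sum_{l_j\le k<m_j}\alpha_k\to\infty$ and $s_{m_j}-s_{l_j}\to0$. By \eqref{eq:window}, the sums $\sum_{l_j\le k<m_j}\alpha_kr_k^2$ are bounded. Let $n_j$ minimize $r_k$ on this block, and pass to a subsequence.

Let $\chi<\infty$ be the supremum of all defects. We show that $\chi=0$. Fix $t\in(0,1)$ and a good sequence $(m_j)$ with defect at least $\chi-t^2$. Since $s_n\to\infty$ with increments tending to zero, ($*$) provides, along a subsequence, a good $(n_j)$ with $s_{m_j}-s_{n_j}\to t$. Let $x$ be the weak limit of $\zeta_{n_j}$.

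Consider any good sequence $k_j\in[n_j,m_j]$, defined along a subsequence, with weak limit $x'$ and defect $\chi'$. Apply \eqref{eq:window} on $[n_j,k_j]$ with $u=x$, and on $[k_j,m_j]$ with $u=x'$. This gives
\[
\chi'+|x'-x|^2\le\chi+C_2t,\qquad \chi-t^2\le\chi'+C_2t.
\]
Hence $\chi'\ge\chi-Ct$ and $|x'-x|\le C\sqrt t$. We deduce that
\begin{equation}\label{eq:min}
\liminf_j\ \min_{n_j\le k<m_j}\frac{\Delta_k(x)}{\sigma_k^2}\ge c_2\chi-C\sqrt t .
\end{equation}
To see this, suppose the lower limit is not $+\infty$, and take minimizers $k_j$ along a subsequence realizing it. By \eqref{eq:drift}, $r_{k_j}\to0$. We may assume that $(k_j)$ is good and, by compactness of $(\Sigma_n)$, that $F_{\Sigma_{k_j}}(x)$ converges in norm. Then \eqref{eq:drift} bounds the limit below by $c_2\chi'-C|x'-x|$, which proves \eqref{eq:min}.

Insert \eqref{eq:min} into \eqref{eq:path} on $[n_j,m_j]$, with $u=x$:
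\[
\tfrac12(\chi-t^2)\le\tfrac12\chi-t\bigl(c_2\chi-C\sqrt t\bigr).
\]
Thus $c_2\chi\le C\sqrt t+t/2$, and letting $t\to0$ gives $\chi=0$.

Now let $m_j\to\infty$ be arbitrary. The good sequence $(n_j)$ supplied by ($*$) has defect zero, so $\zeta_{n_j}\to x\in Z$ in norm. By \eqref{eq:window} with $t=0$, also $\zeta_{m_j}\to x$ along this subsequence. This proves (ii).

In every case $r_n\to0$, so $D_\vartheta(\zeta_n,T\zeta_n)\le Mr_n^2/2\to0$.
\end{proof}

\begin{example}[Slowly growing mini-batches]\label{ex:batch}
Let $U_n$ be the mean of $m_n\to\infty$ fresh independent copies of a centred, nonzero, square-integrable vector $U$. Then $\sigma_n^2=\E|U|^2/m_n$, and $\Sigma_n$ is constant. The variables $m_n|U_n|^2$ are uniformly integrable, as one sees by splitting $U$ into a bounded centred part and a part that is small in $L^2$. So the second condition in \eqref{eq:noise} holds.

Take $\alpha_n=(n+2)^{-a}$ with $\frac12<a<1$, and $m_n=\lceil(n+1)^b\rceil$. If $0<b\le1-a$, the iterates converge strongly a.s.\ to a deterministic fixed point that does not depend on $\zeta_0$. If $b>1-a$, they converge weakly.
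\end{example}

\section{Residual Bounds and Sharpness}\label{sec:sharp}

\begin{Proposition}[Non-Asymptotic Residual Bound]\label{prop:rate}
Assume \textup{(A1)--(A4)}, and let $u\in Z$. The iterates \eqref{eq:bskm} satisfy, for every $N$,
\[
\sum_{n<N}\alpha_n(1-\alpha_n)\,\E D_\vartheta(\zeta_n,T\zeta_n)\le C\Bigl(|\zeta_0-u|^2+\sum_{n<N}\alpha_n\E\sigma_n^2\Bigr).
\]
\end{Proposition}

\begin{proof}
Take expectations in \eqref{eq:qf}, whose derivation used no summability, and sum over $n$.
\end{proof}

The next theorem shows that strong convergence requires both enough noise and a curved kernel. In particular, the threshold $b=1-a$ in Example~\ref{ex:batch} cannot be improved. As in \cite{GL}, we prescribe the map along an orbit and extend it by Kirszbraun's theorem.

\begin{Theorem}[Sharpness]\label{thm:sharp}
Let $\dim\Hs=\infty$, and assume \textup{(A3)}. Let the $U_n$ be independent and centred, with $\mathbb P(U_n=0)>0$ for all $n$. Suppose that either
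\begin{itemize}
\item[(a)] $\vartheta$ is centripetal and $\sum\alpha_n\sigma_n^2<\infty$, or
\item[(b)] $\vartheta=\frac12|\cdot|^2$ and $\sum\alpha_n^2\sigma_n^2<\infty$.
\end{itemize}
Then there are a nonexpansive $T$ with $T0=0$ and a point $\zeta_0$ such that, with positive probability, the sequence \eqref{eq:bskm} is not relatively compact in norm.
\end{Theorem}

\begin{proof}
Identify $\Hs$ with $L^2(\mathbb R)$, and let $e_s=(2/\pi)^{1/4}\exp(-(\,\cdot-s)^2)$. This curve has bounded derivatives, tends weakly to $0$, and satisfies $\ip{e_s}{e_t}=\exp(-(t-s)^2/2)$. For $s\ge0$ and $\eta\in(0,1)$, put
\[
\varrho_s=\exp(e^{-s}-1),\qquad p_s=\varrho_se_s,\qquad v_s=\eta e^{-s}\frac{dp_s}{ds},\qquad \mu_s=\eta e^{-2s}\varrho_s .
\]
For $s<t$ and $E=\ip{e_s}{e_t}$, direct calculation gives
\begin{align*}
-\ip{v_s-v_t}{p_s-p_t}={}&\eta\varrho_s\varrho_t(t-s)E(e^{-s}-e^{-t})+(\mu_s-\mu_t)(\varrho_s-\varrho_t)\\
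&+(1-E)(\mu_s\varrho_t+\mu_t\varrho_s).
\end{align*}
All three terms are nonnegative, and the last is at least $c\eta e^{-2s}\min\{1,(t-s)^2\}$. Also
\[
|v_s-v_t|\le C\eta e^{-s}\min\{1,t-s\},\qquad |v_s|\le C\eta e^{-s},\qquad \ip{v_s}{p_s}=-\mu_s\varrho_s .
\]
For small $\eta$, the assignments $0\mapsto0$ and $p_s\mapsto p_s+v_s$ therefore define a nonexpansive map. Extend it to a nonexpansive $T_0$ on $\Hs$. The curve $x(\tau)=p_{\log(1+\eta\tau)}$ solves $\dot x=T_0x-x$, and $|\ddot x(\tau)|\le C\eta^2(1+\eta\tau)^{-2}$.

For $\theta>0$, put $T=\theta T_0(\cdot/\theta)$, $x_n=\theta x(\sum_{k<n}\alpha_k)$ and $\zeta_0=x_0$. Then $x_n\rightharpoonup0$ and $|x_n|\ge\theta/e$. By Taylor's formula,
\[
\sum_n|x_{n+1}-(1-\alpha_n)x_n-\alpha_nTx_n|\le C\theta\eta .
\]

Condition on the event $U_0=\dots=U_{N-1}=0$, which has positive probability. This replaces $\sigma_n$ by $0$ for $n<N$. Let $S$ be the tail, from $N$ on, of the series in (a) or (b). In case (a), $g$ and $g^{-1}$ have bounded second derivatives, so
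\[
\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_nT\zeta_n+\alpha_nW_n+h_n,\qquad \E_n|h_n|\le C\alpha_n\bigl((1-\alpha_n)r_n^2+\sigma_n^2\bigr).
\]
Proposition~\ref{prop:rate} with $u=0$ gives $\sum\E|h_n|\le C(\theta^2+S)$. In case (b), the same identity holds with $W_n=U_n$ and $h_n=0$.

Let $\gamma=\theta/20$. The function $\psi(z)=(\gamma^2+|z|^2)^{1/2}$ increases with $|z|$, is $1$-Lipschitz, and has a $\gamma^{-1}$-Lipschitz gradient. Since $(1-\alpha_n)I+\alpha_nT$ is nonexpansive and $\E_nW_n=0$, summing the increments of $\E\psi(\zeta_n-x_n)$ gives
\[
\sup_n\E|\zeta_n-x_n|\le\gamma+CS/\gamma+C(\theta^2+S)+C\theta\eta .
\]
Choose $\eta$ and $\theta$ small, and then $N$ large, so that the right side is at most $\theta/4$. If $(\zeta_n)$ is relatively compact, then $\ip{\zeta_n}{x_n}\to0$, so $\liminf|\zeta_n-x_n|\ge\theta/e$. By Fatou's lemma, this has conditional probability at most $e/4<1$.
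\end{proof}

We now explain why the hypotheses of \cite[Theorem~3.3]{HL} do not suffice. As \eqref{eq:bskm} requires, the noise takes values in the primal space.

\begin{Proposition}[Persistent Noise Forces a Quadratic Kernel]\label{prop:rigid}
Let $\vartheta$ be a finite, uniformly convex Legendre function on a reflexive space, and let $\alpha_n=1/(n+2)$. Suppose that \eqref{eq:bskm} converges in norm a.s.\ to $z$ for every constant map $T\equiv z$ and every i.i.d.\ symmetric noise $U_n=\pm v$. Then $\nabla\vartheta$ is affine, and \eqref{eq:bskm} coincides with \eqref{eq:skm}.
\end{Proposition}

\begin{proof}
We have $(n+1)\nabla\vartheta(\zeta_n)=\nabla\vartheta(\zeta_0)+\sum_{k<n}\nabla\vartheta(z+U_k)$. The strong law and the norm-to-weak continuity of $\nabla\vartheta$ give
\[
\nabla\vartheta(z)=\tfrac12\bigl(\nabla\vartheta(z+v)+\nabla\vartheta(z-v)\bigr)\qquad\text{for all }z,v.
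\]
By the same continuity, $\nabla\vartheta$ is affine.
\end{proof}

Together with Theorem~\ref{thm:sharp}(b), this shows that on an infinite-dimensional Hilbert space no finite kernel gives norm convergence under the hypotheses of \cite{HL} alone. The next example shows that uniform convexity does not even ensure boundedness when there is no noise.

\begin{example}[Divergence for a linear contraction]
Give $\mathbb R^2$ the Hilbert norm $(x_1^2+144(x_1-x_2)^2)^{1/2}$. The map $Tx=(t,t)$, with $t=6(x_1-x_2)$, is $\frac12$-Lipschitz. Take $\vartheta(x)=x_1^4/4+x_2^2/2$, $U_n=0$, and steps $\alpha_n\le1/13$ with $\sum\alpha_n=\infty$.

The step $x\mapsto x^+$ is positively homogeneous. If $x_1=1$ and $t\ge2$, then
\[
x_1^+=(1-\alpha+\alpha t^3)^{1/3}\ge1+2\alpha,\qquad t^+-2x_1^+=4x_1^+-6(1-\alpha)+(1-7\alpha)t\ge0 .
\]
So the cone $\{x_1>0,\ t\ge2x_1\}$ is invariant. Starting from $(1,0)$, the first coordinate of $\zeta_n$ is at least $\prod_{k<n}(1+2\alpha_k)\to\infty$.
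\end{example}

\section{Extensions: Adaptive Geometries and Banach Spaces}\label{sec:ext}

When $L_n\to\infty$, the iteration \eqref{eq:iter} is an instance of the adaptive scheme in \cite[Algorithm~1]{HL}. Then the noise need not vanish, and no bound on a fixed point is needed.

\begin{Theorem}[Strong Convergence with Persistent Noise]\label{thm:adaptive}
Assume \textup{(A1)--(A3)} and $\sum\alpha_n^2<\infty$. Let the $U_n$ be i.i.d.\ copies of a centred vector $U$ with $0<\E|U|^3<\infty$, and put $\sigma^2=\E|U|^2$. Suppose that
\[
L_n\to\infty,\qquad\sum\alpha_nL_n^{-2}=\infty;
\]
for instance, $L_n^2=1+\sum_{k<n}\alpha_k$. Then the iterates \eqref{eq:iter} converge strongly a.s.\ to a deterministic fixed point that does not depend on $\zeta_0$. For the kernels of Example~\ref{ex:radial}, this point minimizes
\[
\tfrac12\sigma^2|z|^2+\E\ip Uz^2+\ip{\E[|U|^2U]}z\qquad\text{over }z\in\Fix T.
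\]
\end{Theorem}

\begin{proof}
We use the natural filtration. Since $\lambda_n\le\E|U|^3/\sigma^2$, Lemma~\ref{lem:conf} applies with a large $d$.

Put $P_n(x)=L_n^2(g_n(x)-g_n(0)-H(0)x)$. Because $D^2g(0)=0$, we have $|P_n(x)|\le C|x|^3$, and $P_n(x)\to\frac16D^3g(0)[x,x,x]$ uniformly on bounded sets. Also
\[
B_n/\varepsilon_n=\sigma^{-2}H(y_n/L_n)^{-1}\E_n\bigl[P_n(y_n+U_n)-P_n(y_n)\bigr].
\]
As $(y_n)$ is bounded, dominated convergence gives $B_n=-\varepsilon_n(F_\infty(y_n)+o(1))$, where
\[
F_\infty(y)=-\sigma^{-2}H(0)^{-1}\E\bigl[\tfrac12D^3g(0)[y,U,U]+\tfrac16D^3g(0)[U,U,U]\bigr].
\]
This map is continuous and affine. It is strongly monotone by \eqref{eq:origin}, since $D_x\Gamma(0,v)y=H(0)^{-1}D^3g(0)[y,v,v]$. So there is a unique $\zeta^*\in\Fix T$ with $\ip{F_\infty(\zeta^*)}{z-\zeta^*}\ge0$ for all $z\in\Fix T$.

The derivation of \eqref{eq:drift}, with $\varepsilon_n$ in place of $\sigma_n^2$, now gives the hypothesis of Lemma~\ref{lem:sel} for $u=\zeta^*$ and $f=F_\infty(\zeta^*)$. Hence $\zeta_n\to\zeta^*$.

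In Example~\ref{ex:radial}, $g(x)=(1+q)x-\frac12q(2-q)|x|^2x+O(|x|^5)$. Thus $F_\infty$ is a positive multiple of
\begin{equation}\label{eq:F}
F(y)=\E\bigl[|y+U|^2(y+U)\bigr]-|y|^2y=\Lambda y+\E[|U|^2U],\qquad\Lambda y=\sigma^2y+2\E[\ip UyU].
\end{equation}
This is the gradient of the stated function.
\end{proof}

Every separable Banach space $(\X,\|\cdot\|)$ embeds injectively in a Hilbert space $\Hs$ with $|x|\le\|x\|$. Fix such an embedding and a kernel from Example~\ref{ex:radial}. Then
\[
g_n(x)=a_n(x)x,\qquad a_n(x)=1+q(1+|x|^2/L_n^2)^{q/2-1}.
\]
Since $g_n$ preserves rays, \eqref{eq:iter} defines an iteration in $\X$. The kernel need not be uniformly convex for $\|\cdot\|$.

Let $\X$ be uniformly smooth with duality map $J$, and let $T\colon\X\to\X$ be nonexpansive with a fixed point $u$. We use three known results.
\begin{itemize}
\item[(B1)] There is $p\in(1,2]$ such that, for each $m\ge p$, all $\X$-valued martingale differences satisfy $\E\|\sum d_k\|^m\le C_m\E(\sum\|d_k\|^p)^{m/p}$ \cite[Chapter~10]{Pis}.
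\item[(B2)] The noiseless iteration \eqref{eq:skm} satisfies
$\|\zeta_n-T\zeta_n\|\le2\|\zeta_0-u\|\bigl(\pi\sum_{k<n}\alpha_k(1-\alpha_k)\bigr)^{-1/2}$ \cite{CSV}.
\item[(B3)] The solution of $x_t=tv+(1-t)Tx_t$ converges in norm, as $t\downarrow0$, to $Qv$, where $Q$ is a nonexpansive retraction onto $\Fix T$ \cite{Rei}.
\end{itemize}
A standard consequence of (B3) is that every bounded sequence with $\|z_n-Tz_n\|\to0$ satisfies
\begin{equation}\label{eq:reich}
\limsup_n\ip{v-Qv}{J(z_n-Qv)}\le0.
\end{equation}
Indeed, accretivity of $I-T$ gives $\limsup_n\ip{v-x_t}{J(z_n-x_t)}\le0$, and $J$ is uniformly continuous on bounded sets.

\begin{Theorem}[Uniformly Smooth Banach Spaces]\label{thm:banach}
Let $\X$ be separable and uniformly smooth. Let $T\colon\X\to\X$ be nonexpansive, with bounded range and $\Fix T\neq\emptyset$. Let the $U_n$ be i.i.d.\ copies of a bounded centred vector $U$ in $\X$. Suppose that the operator $\Lambda$ in \eqref{eq:F} satisfies
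\begin{equation}\label{eq:acc}
\theta:=\|I-\gamma\Lambda\|_{\X\to\X}<1\quad\text{for some }\gamma>0 .
\end{equation}
Take $L_n^2=\log(n+3)$ and $\alpha_n=(n+2)^{-a}$, with any $a\in(0,1]$. Then, from every $\zeta_0\in\X$, the iterates \eqref{eq:iter} converge a.s.\ in the norm of $\X$ to the unique solution $\zeta^*\in\Fix T$ of $\zeta^*=Q(\zeta^*-\gamma F(\zeta^*))$.
\end{Theorem}

\begin{proof}
Constants may now depend on all the data. Put $Y_n=T\zeta_n+U_n$; these vectors are uniformly bounded in $\X$.

\emph{Boundedness.} Since $|g_n(x)|$ is a strictly increasing function of $|x|$, we have $|\zeta_{n+1}|\le\max\{|\zeta_n|,|Y_n|\}$. So all $\zeta_n$ and $Y_n$ lie in a fixed ball of $\Hs$. For large $n$, the function $1/a_n$ is convex on this ball, because its radial profile is increasing and has positive second derivative at $0$.

Write $g_n(\zeta_{n+1})=Az$, where
\[
A=(1-\alpha_n)a_n(\zeta_n)+\alpha_na_n(Y_n),\qquad z=\frac{(1-\alpha_n)a_n(\zeta_n)\zeta_n+\alpha_na_n(Y_n)Y_n}{A}.
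\]
Convexity gives $1/a_n(z)\le1/A$, so $\zeta_{n+1}\in[0,z]$. Hence $\|\zeta_{n+1}\|\le\max\{\|\zeta_n\|,\|Y_n\|\}$ for large $n$. For the remaining $n$, this holds with an extra factor $1+q$. Thus $\|\zeta_n\|$ has a deterministic bound.

\emph{Expansion.} Write $g_n/(1+q)=I-\nu_nk_n$, with $\nu_n=q(2-q)/(2(1+q)L_n^2)$. On bounded subsets of $\X$, the maps $k_n$ converge uniformly to $x\mapsto|x|^2x$, and their first two derivatives are uniformly bounded. Equation \eqref{eq:iter} first gives $\zeta_{n+1}-\zeta_n=\alpha_n(Y_n-\zeta_n)+O(\alpha_n\nu_n)$. Substituting this back, we get
\begin{align*}
\zeta_{n+1}={}&\zeta_n+\alpha_n(Y_n-\zeta_n)-\alpha_n\nu_n\bigl[k_n(Y_n)-k_n(\zeta_n)-Dk_n(\zeta_n)(Y_n-\zeta_n)\bigr]\\
&+O\bigl(\alpha_n\nu_n(\alpha_n+\nu_n)\bigr).
\end{align*}
The conditional mean of the bracket is $F(\zeta_n)+O(\|\zeta_n-T\zeta_n\|)+o(1)$. Therefore
\[
\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n\bigl(T\zeta_n-\nu_n(F(\zeta_n)+h_n)+d_n\bigr),
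\]
where $\|h_n\|\le C\|\zeta_n-T\zeta_n\|+o(1)$ and the $d_n$ are uniformly bounded martingale differences.

\emph{Removing the noise.} Following \cite{BC}, define $\bar d_0=0$ and $\bar d_{n+1}=(1-\alpha_n)\bar d_n+\alpha_nd_n$. The weights of the $d_k$ in $\bar d_n$ sum to at most $1$. Each is at most $\alpha_{n-1}$, because $\alpha_k(1-\alpha_{k+1})\le\alpha_{k+1}$. By (B1), $\E\|\bar d_n\|^m\le C_m\alpha_{n-1}^{m(p-1)/p}$. For large $m$, the Borel--Cantelli lemma gives $\|\bar d_n\|=o(\nu_n)$ a.s. So $z_n=\zeta_n-\bar d_n$ satisfies
\[
z_{n+1}=(1-\alpha_n)z_n+\alpha_nTz_n-\alpha_n\nu_n(F(z_n)+h_n'),\qquad\|h_n'\|\le C\|z_n-Tz_n\|+o(1).
\]

Fix $\tau>0$, and consider a block of indices ending at $n$ whose step-sizes sum to a number in $[\tau,\tau+1]$. On this block, $(z_k)$ differs by $o(1)$ from the noiseless iteration \eqref{eq:skm} with the same starting point. By (B2), $\limsup\|z_n-Tz_n\|\le C/\sqrt\tau$. Since $\tau$ is arbitrary, $\|z_n-Tz_n\|\to0$, and so $h_n'\to0$.

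\emph{Selection.} We finish with the viscosity argument of \cite{Xu}. The map $f=I-\gamma F$ is a $\theta$-contraction, so $Q\circ f$ has a unique fixed point $\zeta^*$. With $\beta_n=\alpha_n\nu_n/\gamma$,
\[
z_{n+1}=(1-\alpha_n-\beta_n)z_n+\alpha_nTz_n+\beta_n\bigl(f(z_n)-\gamma h_n'\bigr).
\]
The inequality $\|x+y\|^2\le\|x\|^2+2\ip y{J(x+y)}$ gives, for large $n$,
\[
\|z_{n+1}-\zeta^*\|^2\le\bigl(1-(1-\theta)\beta_n\bigr)\|z_n-\zeta^*\|^2+2\beta_n\ip{f(\zeta^*)-\zeta^*-\gamma h_n'}{J(z_{n+1}-\zeta^*)}.
\]
By \eqref{eq:reich} with $v=f(\zeta^*)$, the pairing has nonpositive upper limit. Since $\sum\beta_n=\infty$, it follows that $z_n\to\zeta^*$. Hence $\zeta_n\to\zeta^*$.
\end{proof}

\begin{example}[The covariance condition]
Condition \eqref{eq:acc} holds for every nonzero $U$ when $\X=\Hs$. It holds for any smooth norm on $\mathbb R^d$ when the covariance of $U$ is a positive multiple of the identity. It also holds in $\ell^p$, $1<p<\infty$, embedded in a weighted $\ell^2$, when $U\neq0$ has uncorrelated coordinates. In the last case $\Lambda$ is diagonal with entries in $[\sigma^2,3\sigma^2]$, so $\gamma=1/(3\sigma^2)$ works.
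\end{example}

\section{Conclusion and Future Directions}\label{sec:end}

Passing centred noise through a nonlinear mirror map creates a bias. For general kernels this bias invalidates convergence to a fixed point (Proposition~\ref{prop:rigid}). For centripetal kernels it produces almost-sure strong convergence, with the exact threshold $\sum\alpha_n\sigma_n^2=\infty$ (Theorems~\ref{thm:main} and~\ref{thm:sharp}). The effect persists for adaptive geometries and in Banach spaces (Theorems~\ref{thm:adaptive} and~\ref{thm:banach}). We have not settled the following questions.

\medskip\noindent\textsc{Distant Fixed Points:} Can the radius $R$ be removed from Theorem~\ref{thm:main} while the kernel stays fixed?

\medskip\noindent\textsc{Banach Geometry:} Does Theorem~\ref{thm:banach} hold with a fixed kernel, or for maps with unbounded range?

\medskip\noindent\textsc{State-Dependent Covariance:} Which conditions on a state-dependent covariance reduce the compact limit set in Theorem~\ref{thm:main}(ii) to a single point?

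\end{document}
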